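\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand{\growth}{\mathrm{growth}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[The Growth Factor of Gaussian Matrices]{On the Growth Factor of Gaussian Matrices:\\ A Short Proof of Urschel's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Urschel recently settled a conjecture of Trefethen by showing that, for each fixed $\alpha>0$ and all large $n$, partial pivoting in exact arithmetic on an $n\times n$ standard Gaussian matrix has growth factor at most $\sqrt n\,e^{C_\alpha\sqrt{\log n}}$, except with probability less than $n^{-\alpha}$. We give a short, elementary proof of this theorem. We first bound products of consecutive pivots by writing determinants as products of distances. We then pass from these products to individual entries using Wilkinson's 1961 argument for complete pivoting. The only outside tools are Hadamard's inequality and tail bounds for normal and chi-squared variables.
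\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination factors an $n\times n$ matrix $A$ with non-zero leading principal minors as $A=LU$, with $L$ unit lower triangular and $U$ upper triangular. Its sensitivity to rounding is governed by the growth factor
\[
\growth(A)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|A\|_{\max}}\right\},
\]
where $\|\cdot\|_{\max}$ denotes the largest absolute value of an entry. We work in exact arithmetic, write $[n]=\{1,\ldots,n\}$, and call a matrix Gaussian when its entries are i.i.d.\ $N(0,1)$.

\subsection{Partial Pivoting}
At step $t$, partial pivoting selects the remaining row whose current entry in column $t$ is largest in magnitude. Let $\Pi(A)$ be the matrix $A$ with its rows listed in the order of selection. All multipliers have magnitude at most one, so a single step at most doubles the largest entry, and $\growth(\Pi(A))\le 2^{n-1}$. This bound is attained \cite{wilkinson}, yet growth on random matrices is observed to be mild \cite{ts}. Trefethen conjectured that, for a Gaussian matrix and any fixed $c>0$, the probability of growth above $n^{\frac12+c}$ decays faster than every power of $n$ \cite[Lecture 22]{tb}.

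For Gaussian matrices, Sankar proved a high-probability bound of $n^{O(\log n)}$ \cite{sankar}, and Huang and Tikhomirov improved it to $n^{O(1)}$ \cite{ht}. Trefethen proved the conjectured estimate for the corner entry $U_{nn}$ \cite{trefethen}. The full conjecture follows from the main theorem of Urschel's paper.

\begin{theorem}[Urschel, {\cite[Theorem 1.4]{urschel}}]\label{thm:urschel}
Let $G\in\R^{n\times n}$ be Gaussian. To each $\alpha>0$ there correspond constants $C_\alpha$ and $n_\alpha$ such that, whenever $n\ge n_\alpha$,
\[
\P\left[\growth(\Pi(G))>\sqrt n\,e^{C_\alpha\sqrt{\log n}}\right]<n^{-\alpha}.
\]
\end{theorem}

Urschel's proof, the only one we know of, builds on \cite{ht}. It controls the singular values of the leading blocks of $\Pi(G)$ by a recursion over $O(\log\log n)$ scales, and then repairs the few singular directions that the recursion misses. Its inputs include a small-ball estimate for intermediate singular values and concentration for Gaussian vectors conditioned on convex sets.

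\subsection{Complete Pivoting}
Complete pivoting uses the largest entry of the whole remaining matrix as the pivot. Wilkinson deduced from Hadamard's inequality that $k$ steps of this rule produce growth at most $e^{O(\log^2k)}$ \cite{wilkinson}. His argument tolerates pivots that fall short of the largest entry, as shown by Townsend \cite{townsend} and, for a randomized pivoting rule, by Melgaard and Gu \cite{mg}. Applied to all $n$ steps, it gives only a quasi-polynomial bound. We apply it to windows of polylogarithmic length, where its loss is negligible.

\subsection{Our Contributions}
We give a self-contained proof of Theorem \ref{thm:urschel} that uses no singular values, no conditioned Gaussian measures, and no recursion over scales. It yields the following uniform statement at no extra cost.

\begin{theorem}\label{thm:main}
There is an absolute constant $u_0$ such that, for every $n$, a Gaussian matrix $G\in\R^{n\times n}$ satisfies
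\[
\P\left[\growth(\Pi(G))>\sqrt n\,e^{9u}\right]<e^{-u^2}\qquad\text{for all}\quad u\ge\max\{u_0,\sqrt{\log n}\}.
\]
\end{theorem}

Taking $u=\sqrt{\max\{\alpha,1\}\log n}$ gives Theorem \ref{thm:urschel}, with $C_\alpha=9\sqrt{\max\{\alpha,1\}}$ and $n_\alpha=e^{u_0^2}$. Spielman and Yu proved a lower bound of $e^{-O(u^2\log n)}$ on the same probability, for $n\ge122$ and for thresholds ranging from $100\sqrt n\log n$ to an exponential in $n$ \cite[Theorem 2.2]{sy}. Where both results apply, the exponent $u^2$ is therefore correct up to a factor $O(\log n)$. We do not treat the other results of \cite{urschel}, which concern elimination without pivoting and smoothed analysis.

Several ingredients come from earlier work. Urschel decouples rows from the pivot choices by rerunning the algorithm with a block of rows deleted \cite[Lemma 5.4]{urschel}; we use this idea with one row at a time. The use of the doubling bound over the last few steps appears in both \cite{trefethen} and \cite{urschel}. The conditional normality of the Schur complement is standard; see \cite{sy,urschel}. Lemma \ref{lm:wilkinson} is a local form of the Wilkinson argument just described. The new steps are the direct bound on products of consecutive pivots (Proposition \ref{prop:products}) and its combination with that argument.

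\subsection{Remainder of Paper}
Section \ref{sec:scalar} records two estimates for scalar random variables. Section \ref{sec:partial} contains the proof of Theorem \ref{thm:main}.

\section{Normal and Chi-Squared Variables}\label{sec:scalar}

For $g\sim N(0,1)$, $X\sim\chi^2_\ell$, and $y>0$, we use the standard bounds
\begin{equation}\label{eq:tails}
\P[|g|\le y]\le y,\qquad \P[|g|\ge y]\le 2e^{-y^2/2},\qquad \P[|X-\ell|\ge y]\le 2e^{-\min\{y^2/\ell,\,y\}/8};
\end{equation}
for the last, see \cite[Proposition 2.9 and Example 2.11]{wainwright}. From now on, fix an integer $r\ge7$ with $n\le e^{r^2}$, and set
\[
\epsilon=r^{-2},\qquad h=r^8,\qquad k=r^{10}.
\]
The case needed for Theorem \ref{thm:urschel} is $r\asymp\sqrt{\log n}$, in which $h$ and $k$ are polylogarithmic in $n$.

\begin{lemma}\label{lm:chi}
Let $X\sim\chi_\ell^2$ with $\ell\ge1$. Except with probability at most $3e^{-6r^2}$,
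\begin{equation}\label{eq:typical}
X\ge e^{-12r^2}\qquad\text{and}\qquad |X-\ell|\le\epsilon\max\{\ell,h\}.
\end{equation}
\end{lemma}

\begin{proof}
As $X$ stochastically dominates $g^2$, the first inequality fails with probability at most $e^{-6r^2}$. For $y=\epsilon\max\{\ell,h\}$ we have $\min\{y^2/\ell,y\}\ge\epsilon^2h=r^4\ge48r^2$, so the second fails with probability at most $2e^{-6r^2}$.
\end{proof}

\begin{lemma}\label{lm:weighted}
Let $g_1,\ldots,g_q$ be i.i.d.\ $N(0,1)$, and let $w_1,\ldots,w_q\in[0,1/r]$ have sum $W$. Then
\[
\P\Bigg[\sum_{j=1}^q w_j\log\frac1{|g_j|}>2W+6r\Bigg]\le e^{-3r^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tails}, $\E|g|^{-1/2}\le1+\int_1^\infty y^{-2}\,dy=2$. Since $rw_j\le1$, Jensen's inequality gives $\E|g_j|^{-rw_j/2}\le2^{rw_j}$. Hence $\prod_j|g_j|^{-rw_j/2}$ has mean at most $e^{rW}$, and by Markov's inequality it exceeds $e^{rW+3r^2}$ with probability at most $e^{-3r^2}$.
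\end{proof}

\section{The Growth of a Gaussian Matrix}\label{sec:partial}

Let $G\in\R^{n\times n}$ be Gaussian and write $\Pi(G)=LU$. Almost surely, partial pivoting meets no ties and no zero pivots, either on $G$ or on $G$ with one row deleted. We ignore the exceptional null set.

Let $S_t$ be the Schur complement of the leading $(t-1)\times(t-1)$ block of $\Pi(G)$, so that $S_1=\Pi(G)$, and let
\[
p_t=|U_{tt}|\qquad\text{and}\qquad m_t=\|S_t\|_{\max}.
\]
The pivot $p_t$ is the largest magnitude in the first column of $S_t$. Every non-zero entry of $U$ is an entry of some $S_t$, and $\|L\|_{\max}=1$. Therefore
\begin{equation}\label{eq:basic}
\growth(\Pi(G))\le\max_{t\in[n]}\frac{m_t}{m_1},\qquad\text{and}\qquad m_{t+1}\le2m_t\quad\text{for }t<n.
\end{equation}
For $s\le t$, the product $p_s\cdots p_t$ is the absolute determinant of the leading block of $S_s$ of order $t-s+1$. Hadamard's inequality gives
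\begin{equation}\label{eq:hadamard}
(p_s\cdots p_t)^{1/(t-s+1)}\le\sqrt{t-s+1}\;m_s.
\end{equation}
Finally, let $\mu_t$ be the geometric mean of the most recent $k$ pivots, or of all pivots so far if $t<k$:
\[
\mu_t=(p_{t-q+1}\cdots p_t)^{1/q},\qquad\text{where}\quad q=\min\{k,t\}.
\]

\subsection{An Outline of the Proof}
We prove two separate estimates. Proposition \ref{prop:local} says that $m_t\le e^{O(r)}\mu_t$. Given the past, the columns of $S_t$ are i.i.d.\ Gaussian vectors up to a common reordering of the rows. Searching one column is therefore usually almost as good as searching them all. Partial pivoting thus resembles complete pivoting, and Wilkinson's argument shows that $m_t$ cannot stand far above the recent pivots.

Proposition \ref{prop:products} says that $\mu_t\le k^2\sqrt n$. A product of $k$ consecutive pivots is a ratio of two leading minors of $\Pi(G)$. We expand both minors by the base-times-height formula and compare them row by row. Without pivoting, a row common to both would contribute a factor $1+\chi^2_k/\chi^2_\ell\approx1+k/\ell$ to the squared ratio, with a different $\ell\le n$ for each row. These factors multiply to at most about $n^k$. With pivoting, each row is chosen from at most $n$ candidates, and a union bound over them preserves the chi-squared estimates.

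\subsection{From Products of Pivots to Entries}

\begin{proposition}\label{prop:local}
With probability at least $1-3e^{-2r^2}$,
\[
m_t\le e^{7r+(2+\log k)^2}\mu_t\qquad\text{for all}\quad r\le t\le n.
\]
\end{proposition}

We need two lemmas. The first is deterministic, and bounds $m_t/\mu_t$ in terms of how far recent pivots fell short of the largest available entry. The second estimates these shortfalls.

\begin{lemma}\label{lm:wilkinson}
Let $r\le t\le n$, $q=\min\{k,t\}$, and $w_j=1/\max\{r,j\}$. Then
\[
\log m_t\le r+\log\mu_t+\sum_{j=0}^{q-1}w_j\delta_j,\qquad\text{where}\quad\delta_j=\log\frac{\sqrt k\,m_{t-j}}{p_{t-j}}.
\]
\end{lemma}

\begin{proof}
Let $a_j=\frac1j\log(p_{t-j+1}\cdots p_t)$, so that $a_q=\log\mu_t$. For $0\le j<r$, the doubling bound in \eqref{eq:basic} gives $\log m_t\le r+\log m_{t-j}\le r+\log p_{t-j}+\delta_j$. Averaging over these $j$,
\[
\log m_t\le r+a_r+\frac1r\sum_{j=0}^{r-1}\delta_j.
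\]
For $r\le j<q$, the identity $(j+1)a_{j+1}=ja_j+\log p_{t-j}$ and inequality \eqref{eq:hadamard} with $s=t-j$ give
\[
j(a_j-a_{j+1})=a_{j+1}-\log p_{t-j}\le\delta_j.
\]
Dividing by $j$ and summing yields $a_r\le a_q+\sum_{j=r}^{q-1}\delta_j/j$, as required.
\end{proof}

\begin{lemma}\label{lm:shortfall}
There are i.i.d.\ $N(0,1)$ variables $g_1,\ldots,g_n$, determined by $G$, such that with probability at least $1-2e^{-5r^2}$ we have $m_t/p_t\le4r/|g_t|$ for all $t\in[n]$.
\end{lemma}

\begin{proof}
Let $G_1,\ldots,G_n$ be the columns of $G$, and let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ of them. The pivot choices and row operations of the first $t-1$ steps are $\mathcal F_{t-1}$-measurable. So, up to the order of its rows, $S_t$ equals $E_t[G_t\;\cdots\;G_n]$ for an $\mathcal F_{t-1}$-measurable matrix $E_t$ with non-zero rows. Let $v_t^T$ be the first row of $E_t$ of maximal Euclidean norm, and set
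\[
g_t=v_t^TG_t/\|v_t\|_2.
\]
Each $g_t$ is $\mathcal F_t$-measurable and is $N(0,1)$ conditional on $\mathcal F_{t-1}$. Hence the $g_t$ are i.i.d. Since $v_t^TG_t$ lies in the first column of $S_t$, we have $p_t\ge\|v_t\|_2|g_t|$.

Conditional on $\mathcal F_{t-1}$, each entry of $E_t[G_t\;\cdots\;G_n]$ is a centered normal variable with standard deviation at most $\|v_t\|_2$. Its magnitude exceeds $4r\|v_t\|_2$ with probability at most $2e^{-8r^2}$. There are at most $n^3\le e^{3r^2}$ entries over all steps. So, except with probability at most $2e^{-5r^2}$, we have $m_t\le4r\|v_t\|_2$ for every $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
The weights in Lemma \ref{lm:wilkinson} are at most $1/r$, and their sum $W$ is at most $1+\log k$. Apply Lemma \ref{lm:weighted} to $g_t,\ldots,g_{t-q+1}$ for each $t\ge r$. These conclusions and that of Lemma \ref{lm:shortfall} all hold except with probability at most $ne^{-3r^2}+2e^{-5r^2}\le3e^{-2r^2}$. When they do, $\delta_j\le\log(k/|g_{t-j}|)$ because $4r\le\sqrt k$, and so
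\[
\sum_{j=0}^{q-1}w_j\delta_j\le W\log k+2W+6r\le(2+\log k)^2+6r.
\]
Substituting this into Lemma \ref{lm:wilkinson} finishes the proof.
\end{proof}

\subsection{Deleting a Single Row}
For $j\in[n]$ and $j-1\le t\le n$, restrict $\Pi(G)$ to its first $t$ columns, and let $D_j(t)$ be the squared distance from row $j$ to the span of rows $1,\ldots,j-1$. Then $D_j(j-1)=0$, and the base-times-height formula for volume gives
\begin{equation}\label{eq:volume}
(p_1\cdots p_t)^2=\big(\det\Pi(G)_{[t],[t]}\big)^2=\prod_{j=1}^tD_j(t).
\end{equation}
The next lemma shows that, despite pivoting, the increments of $D_j$ obey the usual chi-squared bounds.

\begin{lemma}\label{lm:delete}
With probability at least $1-3e^{-2r^2}$, the following holds for all $j\in[n]$ and $j-1\le s<t\le n$: the increment $X=D_j(t)-D_j(s)$ satisfies \eqref{eq:typical} with $\ell=t-s$.
\end{lemma}

\begin{proof}
Fix $i,j\in[n]$, and let $x^T$ be row $i$ of $G$. Run $j-1$ steps of partial pivoting on $G$ with row $i$ deleted, and let $B\in\R^{(j-1)\times n}$ consist of the original rows of $G$ that this run selects. Then $B$ is independent of $x$. For $j-1\le t\le n$, let $P_t$ be the orthogonal projection onto
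\[
N_t=\{v\in\R^n: Bv=0\text{ and }v_{t+1}=\cdots=v_n=0\}.
\]
The first $j-1$ columns of $B$ are linearly independent, so $\dim N_t=t-j+1$, and these spaces increase with $t$. Thus, for $j-1\le s<t\le n$, the matrix $P_t-P_s$ is an orthogonal projection of rank $t-s$ that is independent of $x$. Consequently
\[
X_{i,j,s,t}:=\|P_tx\|_2^2-\|P_sx\|_2^2=\|(P_t-P_s)x\|_2^2\sim\chi^2_{t-s}.
\]
There are at most $n^4\le e^{4r^2}$ such variables. By Lemma \ref{lm:chi}, all of them satisfy \eqref{eq:typical}, except with probability at most $3e^{-2r^2}$. No conditioning on the pivots of $G$ has been used.

Now fix an outcome in this event and an index $j$, and let $i$ be the original index of the $j$th pivot row of $G$. An elimination step updates each row using only that row and the pivot row. Since row $i$ is not selected in the first $j-1$ steps, deleting it does not change the selections made in those steps. Hence $B$ consists of the first $j-1$ rows of $\Pi(G)$, and $x^T$ is row $j$. Viewed inside $\R^t$, the space $N_t$ is the orthogonal complement of the row span of the first $t$ columns of $B$. Therefore $D_j(t)=\|P_tx\|_2^2$ for every $t\ge j-1$, and $D_j(t)-D_j(s)=X_{i,j,s,t}$.
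\end{proof}

\subsection{A Bound for Products of Pivots}

\begin{proposition}\label{prop:products}
With probability at least $1-3e^{-2r^2}$, we have $\mu_t\le k^2\sqrt n$ for all $t\in[n]$.
\end{proposition}

\begin{proof}
We work on the event of Lemma \ref{lm:delete}. Since $D_j(j-1)=0$, each $D_j(t)$ with $j\le t$ itself satisfies \eqref{eq:typical}, with $\ell=t-j+1$. In particular,
\begin{equation}\label{eq:short}
D_j(t)\le(1+\epsilon)(k+h)\le2k\qquad\text{whenever}\quad t-j+1\le k+h.
\end{equation}
If $t\le k$, then \eqref{eq:volume} and \eqref{eq:short} give $\mu_t\le\sqrt{2k}$. Suppose that $t>k$, and put $s=t-k$. By \eqref{eq:volume},
\[
\mu_t^{2k}=\prod_{j\le s-h}\frac{D_j(t)}{D_j(s)}\;\times\;\frac{\prod_{s-h<j\le t}D_j(t)}{\prod_{s-h<j\le s}D_j(s)},
\]
where $j$ ranges over positive integers and empty products equal one.

In the first factor, $\ell=s-j+1$ exceeds $h$. Hence $D_j(s)\ge(1-\epsilon)\ell$ and $D_j(t)-D_j(s)\le(1+\epsilon)k$, so
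\[
\frac{D_j(t)}{D_j(s)}\le1+\frac{(1+\epsilon)k}{(1-\epsilon)\ell}\le\exp\left(\frac{(1+3\epsilon)k}{\ell}\right).
\]
The values of $\ell$ are distinct elements of $\{2,\ldots,n\}$, so their reciprocals sum to at most $\log n$. As $\epsilon\log n\le1$, the first factor is at most $n^ke^{3k}$.

In the second factor, the numerator has at most $k+h\le2k$ terms, each at most $2k$ by \eqref{eq:short}. The denominator has at most $h$ terms, each at least $e^{-12r^2}$. As $r^2h=k$, the second factor is at most $(2k)^{2k}e^{12k}$.

Multiplying and taking $2k$th roots gives $\mu_t\le2e^{15/2}k\sqrt n$. This is at most $k^2\sqrt n$, because $k\ge7^{10}$.
\end{proof}

\subsection{A Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=\lceil u\rceil$, so that $n\le e^{r^2}$. Since $\log k=10\log r$, we may choose the absolute constant $u_0\ge8$ so that $u\ge u_0$ implies
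\[
(2+\log k)^2+2\log k+2\le r.
\]
If $r\ge n$, then $\growth(\Pi(G))\le2^{n-1}<e^{9u}$ by \eqref{eq:basic}, and we are done. Suppose that $r<n$. By \eqref{eq:tails}, the probability that $m_1=\|G\|_{\max}\le e^{-2}$ is at most $e^{-2n^2}\le e^{-2r^2}$.

Thus, except with probability at most $7e^{-2r^2}<e^{-u^2}$, we have $m_1>e^{-2}$ and the conclusions of Propositions \ref{prop:local} and \ref{prop:products} both hold. In that case, for $r\le t\le n$,
\[
\frac{m_t}{m_1}\le e^2\cdot e^{7r+(2+\log k)^2}\cdot k^2\sqrt n\le\sqrt n\,e^{8r}.
\]
For $t<r$, the doubling bound gives $m_t/m_1\le2^r$. Finally, $8r\le8u+8\le9u$, and the theorem follows from \eqref{eq:basic}.
\end{proof}

\section*{AI Usage Statement}
This proof was found and written by an AI system, starting from \cite{urschel}.

\begin{thebibliography}{99}
\small

\bibitem{ht} H.~Huang and K.~Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. \emph{Probab. Theory Related Fields}, 2024. arXiv:2206.01726.

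\bibitem{mg} C.~Melgaard and M.~Gu. Gaussian elimination with randomized complete pivoting. arXiv:1511.08528, 2015.

\bibitem{sankar} A.~Sankar. \emph{Smoothed Analysis of Gaussian Elimination}. PhD thesis, MIT, 2004.

\bibitem{sy} D.~A. Spielman and X.~Yu. Large growth happens: Gaussian elimination with partial pivoting on random matrices. arXiv:2610.08701, 2026.

\bibitem{townsend} A.~Townsend. Gaussian elimination corrects pivoting mistakes. arXiv:1602.06602, 2016.

\bibitem{trefethen} L.~N. Trefethen. Instability of Gaussian elimination is exponentially rare (proof of partial result). arXiv:2610.04761, 2026.

\bibitem{tb} L.~N. Trefethen and D.~Bau, III. \emph{Numerical Linear Algebra}. SIAM, 1997.

\bibitem{ts} L.~N. Trefethen and R.~S. Schreiber. Average-case stability of Gaussian elimination. \emph{SIAM J. Matrix Anal. Appl.}, 11:335--360, 1990.

\bibitem{urschel} J.~Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.

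\bibitem{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{wilkinson} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8:281--330, 1961.

\end{thebibliography}

\end{document}
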